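# Every Polynomial Occurs in a Put Price: Universality of Affine Kolmogorov Equations and the Computational Cost of Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berner, Grohs, and Jentzen proved that empirical risk minimization (ERM) over ReLU networks learns the price of a capped put from polynomially many samples, provided the drift and diffusion are affine and obey a growth bound that is independent of the dimension $d$. We ask which functions can occur as such prices. We show that the dependence of the price on any fixed number of assets can be given an arbitrary small Taylor polynomial of arbitrary order, simultaneously for all typical values of the other assets. This holds for a put on a single asset, for every maturity, and for every growth constant, however small. As a consequence, the training data can conceal a sparse parity of any order. For every $\eta>0$, no algorithm using polynomially many statistical queries of inverse polynomial tolerance reaches mean squared error $d^{-\eta}$. Moreover, any polynomial-time algorithm that reaches this error from the data would learn noisy $k$-sparse parities with an exponent independent of $k$. The same holds for any polynomial-time method that approximately solves the ERM problem.

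## 1. Introduction

This section states the question, relates it to earlier work, and presents the results together with their limits.

### 1.1. Problem statement

Throughout, fix $T,K,D\in(0,\infty)$ and real numbers $u<v$ with $u+v\neq0$. The last condition holds whenever $[u,v]$ consists of nonnegative prices. Let $\mathcal K_d$ be the set of pairs of affine maps $\mu\colon\mathbb R^d\to\mathbb R^d$, $\sigma\colon\mathbb R^d\to\mathbb R^{d\times d}$ with
$$\|\sigma(x)\|_2+\|\mu(x)\|_2\le K(1+\|x\|_2),\qquad x\in\mathbb R^d, \tag{1.1}$$
where matrices carry the Frobenius norm. For $(\mu,\sigma)\in\mathcal K_d$ consider the Kolmogorov equation
$$\partial_tF=\tfrac12\operatorname{Trace}(\sigma\sigma^*\operatorname{Hess}_xF)+\mu\cdot\nabla_xF,\qquad F(0,x)=\varphi(x):=\min\{\max\{D-x_1,0\},D\}.$$
The initial value is a capped put on the first asset. It is the same for all equations in this paper. Let $S^x$ solve $dS_t=\mu(S_t)\,dt+\sigma(S_t)\,dB_t$ with $S_0=x$. By the Feynman–Kac formula [14], the price is
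$$F(x):=F(T,x)=\mathbb E[\varphi(S^x_T)]=\int_0^D\mathbb P[(S^x_T)_1\le z]\,dz. \tag{1.2}$$

The method of [1] fits a neural network to independent copies of
$$(X,Y),\qquad X\sim\mathcal U([u,v]^d),\qquad Y=\varphi(S^X_T),$$
where $X$ is independent of $B$. We write $\|\cdot\|$ for the $L^2$-norm with respect to the law of $X$. For $T,K,D\ge1$, Berner, Grohs, and Jentzen [3, Theorem 1.1] proved that an empirical risk minimizer $\widehat f$ satisfies $\|\widehat f-F\|^2\le\varepsilon$ with high probability. Their networks have $O(d\varepsilon^{-2})$ parameters, and they use $O(d\varepsilon^{-4}\ln(d/\varepsilon))$ samples.

The proof rests on the fact that $F$ is an average of ramp functions. Condition (1.1) appears to say much more, which leads to our question.

> *How freely can the price depend on the assets under (1.1)? Is it rigid enough for a training algorithm to find it in polynomial time?*

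There is a natural reason to expect rigidity. If asset $i$ acts on the first asset through a random coefficient, it changes the variance of $(S^x_T)_1$. This should leave a trace of order $x_i^2$ in the law of $Y$, which is easy to detect. One could try to cancel the trace with finely tuned auxiliary assets. But these assets also start at uniformly random values, and (1.1) does not allow mean reversion strong enough to erase them.

We show that the cancellation is nevertheless possible, to every order.

### 1.2. Training algorithms and computational learning theory

The analysis in [3] leaves out the cost of minimizing the empirical risk. Later work gives further bounds for exact minimizers [17] or keeps the optimization error as a term in the estimate [5]. The experiments in [2] suggest that training, too, avoids the curse of dimensionality. Gonon [13] proved a result of this kind for random feature networks and sufficiently nondegenerate exponential Lévy models. His algorithm, like ERM, sees only data.

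In computational learning theory, superpolynomial lower bounds for shallow networks are known for correlational statistical queries [8, 12]. Damian, Pillaud-Vivien, Lee, and Bruna [7] construct smooth single-index models in which no function of the label correlates with low-degree polynomials of the input. Their examples are the closest to ours in spirit. In these works the target is designed freely. Here the payoff is fixed and known, and the target has to be produced by an equation in $\mathcal K_d$.

We use two standard notions.

A *statistical query* of tolerance $t$ is a measurable function $\phi$ of $(X,Y)$ with values in $[-1,1]$, to which an oracle replies with a number within $t$ of $\mathbb E[\phi(X,Y)]$ [15]. Gradient descent on the risk is an algorithm of this type if the gradients of the loss are polynomially bounded and their expectations are computed up to arbitrary errors of inverse polynomial size.

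In the *noisy $k$-sparse parity problem* one must recover a $k$-element set $I\subseteq\{1,\dots,n\}$ from independent examples $(\omega,\mathsf y)$. Here $\omega$ is uniform on $\{-1,1\}^n$, and $\mathsf y$ is $\prod_{i\in I}\omega_i$ with its sign flipped independently with probability $\varrho<1/2$. The algorithms we know of, such as [16], need time $n^{\Omega(k)}$. An exponent independent of $k$ would carry over to learning $k$-juntas [10].

### 1.3. Contribution

Our main theorem prescribes the dependence of the law of $(S^x_T)_1$ on $k$ chosen assets. Its proof has three ingredients.

1. Extra coordinates that only integrate one another let an autonomous equation read its own state with arbitrary polynomial weights in time. Their random initial values merely shift the output. This supplies any number of tuning parameters without creating new terms to cancel.
2. A suitable polynomial of a Gaussian variable, plus Gaussian noise, has a density that is flat to high order at the origin. Independent centered noise is invisible there to the same order.
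3. Such invisible noise can be arranged so that the tuning parameters control all relevant Taylor coefficients. We verify the rank condition at an imaginary value of a parameter, where it becomes an explicit computation.

Several tools are borrowed. That iterated integrals solve triangular linear equations is classical and underlies signature models [6]. Moment matching by Gauss–Hermite quadrature is used as in [9]. The computation at the imaginary parameter uses conformal martingales [11]. The counting argument for statistical queries is that of [4].

Let $\chi(t):=(2t-u-v)/(v-u)$, which maps $[u,v]$ onto $[-1,1]$.

**Theorem 1.1 (every polynomial occurs in a put price).** *For all $k,q\in\mathbb N$ there exist $r\in\mathbb N$ and $\kappa,C\in(0,\infty)$ with the following property. Let $f\colon\mathbb R^k\to\mathbb R$ be a polynomial of degree at most $q$ with $f(0)=0$ and coefficients in $[-\kappa,\kappa]$. Then there is a polynomial $g\colon\mathbb R^{1+r}\to\mathbb R$ of degree at most $q$, with $g(0)\in(0,1)$ and $\partial_1g(0)>0$, such that the following holds.*

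*Let $N,d\in\mathbb N$, let $r+N<i_1<\dots<i_k\le d$, and put*
$$\lambda=\lambda(x):=\frac{2}{(u+v)\sqrt N}\sum_{j=r+1}^{r+N}x_j.$$
*Then there exists $(\mu,\sigma)\in\mathcal K_d$ such that for all $z\in[0,D]$ and all $x\in[u,v]^d$ with $\lambda>0$,*
$$\mathbb P[(S^x_T)_1\le z]=g\Big(\frac z\lambda,\frac{x_1}\lambda,\dots,\frac{x_r}\lambda\Big)+f\Big(\frac{\chi(x_{i_1})}\lambda,\dots,\frac{\chi(x_{i_k})}\lambda\Big)+\mathcal R(z,x),$$
*where $|\mathcal R|+|\partial_z\mathcal R|\le C\lambda^{-q-1}$.*

For typical $x$ the number $\lambda$ is close to $\sqrt N$. By (1.2), the price is then $Df$ plus a function of the auxiliary assets, up to $O(N^{-(q+1)/2})$. The essential point is that no mixed terms between the chosen and the auxiliary assets appear up to this order.

Taking $f$ proportional to $s_1\cdots s_k$ and $q$ much larger than $k$ gives two lower bounds. The first is unconditional.

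**Theorem 1.2 (statistical queries do not suffice).** *Let $p\in\mathbb N$ and $\eta\in(0,1]$, and let $d$ be sufficiently large. For every randomized algorithm that makes at most $d^p$ statistical queries of tolerance $d^{-p}$, there are $(\mu,\sigma)\in\mathcal K_d$ and a valid oracle for which the output $\widehat f$ satisfies*
$$\mathbb P\big[\|\widehat f-F\|^2\le d^{-\eta}\big]\le 1/d.$$

The second concerns arbitrary algorithms. By an algorithm we mean a family of randomized Boolean circuits, with real inputs truncated to polynomially many binary digits. Its running time is the circuit size and includes one evaluation of the output function.

**Theorem 1.3 (learning prices is as hard as learning noisy sparse parities).** *Let $p\in\mathbb N$ and $\eta\in(0,1]$. Suppose that an algorithm with running time $O(d^p)$, given only independent copies of $(X,Y)$, achieves $\|\widehat f-F\|^2\le d^{-\eta}$ with probability at least $2/3$ for every $(\mu,\sigma)\in\mathcal K_d$. Then there is $p'\in\mathbb N$ such that, for every $k$ and every $\varrho<1/2$, the noisy $k$-sparse parity problem can be solved with probability at least $1/2$ in time $O_{k,\varrho}(n^{p'})$.*

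For comparison, the minimizer in [3] reaches this accuracy with $O(d^{1+2\eta})$ parameters and $O(d^{1+4\eta}\ln d)$ samples. Corollary 3.3 transfers Theorem 1.3 to the ERM problem itself.

### 1.4. Extensions and limitations

The proofs apply to every continuous payoff of $x_1$ that takes two different constant values on $(-\infty,0]$ and $[D,\infty)$, since its label is a function of $Y$.

The lower bounds concern learning from data. An algorithm that is given $\mu$ and $\sigma$ can average $O(\varepsilon^{-1})$ simulations of the affine flow, as in the construction of [14]. The difficulty therefore arises when the equation is replaced by its samples.

We obtain no rate beyond superpolynomial growth. Our equations are degenerate and couple the assets, so we make no claim about the classical Black–Scholes model and do not contradict [13]. Centered cubes, for which $u+v=0$, are not covered.

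### 1.5. Outline

Section 2 prescribes Taylor polynomials for linear equations with a time-dependent output. Section 3 embeds these equations in $\mathcal K_d$ and proves the three theorems. Appendix A contains the longer proofs for Section 2.

## 2. Results for triangular linear equations

In this section there is no growth bound and the time horizon is free.

### 2.1. Readouts and their Taylor polynomials

**Setting 2.1 (triangular systems).** Let $k,q\in\mathbb N$. A *triangular system* consists of an integer $b\ge k$, a horizon $\tau>0$, and an equation
$$dU_t=\sum_lA_lU_t\,dB^l_t,\qquad U_0=(y_0,y)\in\mathbb R\times\mathbb R^b.$$
The $B^l$ are finitely many independent Brownian motions. The $A_l$ are strictly lower triangular real matrices whose rows $0,\dots,k$ vanish. We call $s:=(y_1,\dots,y_k)$ the *signal variables*.

A *weight* is a family $h=(h_l)$ in $L^2([0,\tau],\mathbb R^{1+b})$, and its *readout* is
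$$Z_h:=\sum_l\int_0^\tau h_l(t)\cdot U_t\,dB^l_t.$$
This is a random linear form in $(y_0,y)$. For every random linear form $Z=\xi_0y_0+\xi\cdot y$ whose coefficients have moments of all orders, put
$$G_Z(z,y):=\mathbb E\big[\Phi\big(\sqrt2\,(z-\xi_0-\xi\cdot y)\big)\big]=\mathbb P[\xi_0+\xi\cdot y+\Gamma'\le z].$$
Here $\Phi$ is the standard normal distribution function, and $\Gamma'\sim\mathcal N(0,1/2)$ is independent of everything else.

Let $\mathcal J$ be the span of the monomials in $(z,y)$ of degree at most $q$ that contain a signal variable, normed by the largest absolute coefficient. For a smooth function $G$, let $JG\in\mathcal J$ be the part of its Taylor series at the origin that consists of these monomials.

We record three elementary facts.

- **(F1)** Every increment $U^a_t-U^a_0$ with $t\le\tau$ is a readout.
- **(F2)** The map from $h$ to the coefficients of $Z_h$ is linear and bounded into every $L^p(\mathbb P)$, $p<\infty$. This follows from the Burkholder–Davis–Gundy and Minkowski inequalities.
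- **(F3)** The derivative $\partial_z^l\partial_y^\alpha G_Z$ is a constant multiple of $\mathbb E[\xi^\alpha\Phi^{(l+|\alpha|)}(\sqrt2(z-\xi_0-\xi\cdot y))]$. Hence it is bounded on $\mathbb R^{1+b}$ in terms of the moments of $\xi$. By Hölder's inequality, $Z\mapsto JG_Z$ is Lipschitz on bounded subsets of $L^{q+1}(\mathbb P)$.

The next standard lemma turns approximate constructions into exact ones.

**Lemma 2.2 (stability of regular zeros).** *Let $\Psi$ be a map between finite-dimensional normed spaces, defined near $0$, with $\Psi(0)=0$ and with an invertible derivative at $0$. Then there are a closed ball $\mathcal B$ around $0$ and $\kappa>0$ such that every continuous $\widetilde\Psi$ with $\sup_{\mathcal B}\|\widetilde\Psi-\Psi\|\le\kappa$ attains on $\mathcal B$ every value of norm at most $\kappa$.*

*Proof of Lemma 2.2.* Let $A$ be the derivative. Choose the radius $\rho$ of $\mathcal B$ so that $\|\vartheta-A^{-1}\Psi(\vartheta)\|\le\rho/2$ on $\mathcal B$, and put $\kappa:=\rho/(4\|A^{-1}\|)$. For $\|f\|\le\kappa$, the map $\vartheta\mapsto\vartheta-A^{-1}(\widetilde\Psi(\vartheta)-f)$ sends $\mathcal B$ into itself. Brouwer's theorem provides a fixed point. ∎

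### 2.2. A model with full control

We start from a flat density. The proof is in Appendix A.1.

**Lemma 2.3 (flat density).** *Let $q\in\mathbb N$, and let $\beta,\gamma$ be independent standard normal variables. There are an odd polynomial $P$, an integer $Q>q$, and a number $c_Q\ne0$ such that the density $\psi$ of $P(\beta)+\gamma$ satisfies*
$$\psi(z)=\psi(0)+c_Qz^Q+O(z^{Q+1}).$$

In the following model, $P(\beta)$ is supplied from outside. The variables $w_a$ are reserved for the coordinates that will later generate it. Define the Hermite polynomials $H_a$ by $\sum_{a\ge0}\rho^aH_a(x,t)=e^{\rho x-\rho^2t/2}$.

**Setting 2.4 (model).** Assume Setting 2.1. Let $P,Q,\psi$ be as in Lemma 2.3 and put $L:=\deg P$. Let $y\in\mathbb R^b$, $b:=k+L+kqQ$, consist of the variables
$$s_1,\dots,s_k,\qquad w_1,\dots,w_L,\qquad y_{i,c,n}\quad(1\le i\le k,\ 1\le c\le q,\ 1\le n\le Q).$$
For fixed $c$, the variables $y_{i,c,n}$ with $n\geq1$ form *group $c$*. We also write $y_{i,c,0}:=s_i$.

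Let $B^c,\widetilde B^c$, $1\le c\le q$, be independent Brownian motions, independent of $\beta$. For a parameter $\theta\in\mathbb C$ put
$$W^c:=B^c+\theta\widetilde B^c,\qquad V^c:=\tfrac12(B^c-\theta\widetilde B^c).$$
Let $U$ start at $y$, let its $s$- and $w$-coordinates be constant, and let $dU^{i,c,n}=U^{i,c,n-1}dW^c$ for $n\ge1$, with $U^{i,c,0}:=s_i$. Thus
$$U^{i,c,n}_t=\sum_{a=0}^ny_{i,c,n-a}\,H_a\big(W^c_t,(1+\theta^2)t\big). \tag{2.1}$$

List as $(c_j,m_j,\mathbf v_j)$, $1\le j\le M$, all triples with $c_j\in\{1,\dots,q\}$ and $(m_j,\mathbf v_j)\in\{0,\dots,Q\}^{1+b}$ for which $\mathbf v_j$ vanishes on group $c_j$. Then multiply all $m_j$ by one positive constant so that $\sum_jm_j^2=1/4$. Define
$$\zeta:=\sum_{j=1}^M\Big(\int_{4j-4}^{4j-3}-\int_{4j-1}^{4j}\Big)\,\mathbf v_j\cdot U_t\,dV^{c_j}_t,\qquad \Gamma:=\sum_{j=1}^Mm_j\Big(\int_{4j-3}^{4j-2}-\int_{4j-2}^{4j-1}\Big)\,dB^{c_j}_t,$$
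and $R_{j,i,n}:=U^{i,c_j,n}_{4j-2}-y_{i,c_j,n}$ for $1\le n\le Q$. Note that $\Gamma\sim\mathcal N(0,1/2)$, and that $\zeta$ and $R_{j,i,n}$ are linear in $y$. For real $\theta$ and a real vector $\vartheta=(\vartheta_{j,i,n})$ put
$$Z_\vartheta:=y_0\big(P(\beta)+\Gamma\big)+\zeta+\sum_{j,i,n}\vartheta_{j,i,n}R_{j,i,n},\qquad\Psi(\vartheta):=JG_{Z_\vartheta}.$$

By (F3), $\Psi$ is a polynomial map.

**Proposition 2.5 (full control).** *Assume Setting 2.4. There is $\theta\in\mathbb R$ such that $\Psi(0)=0$ and the derivative of $\Psi$ at $0$ maps onto $\mathcal J$.*

The proof is in Appendices A.2 and A.3. The noise $\zeta$ is independent of $\Gamma$, so the flat density hides it. The terms $R_{j,i,n}$ are correlated with both $\zeta$ and $\Gamma$, which lets them make any chosen monomial visible.

### 2.3. Prescribing the Taylor polynomial

**Theorem 2.6 (prescribed Taylor polynomials).** *For all $k,q\in\mathbb N$ there are a triangular system, a number $\kappa>0$, and a bounded subset $\mathcal W$ of a finite-dimensional space of polynomial weights such that every $f\in\mathcal J$ of norm at most $\kappa$ equals $JG_{Z_h}$ for some $h\in\mathcal W$.*

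*Proof of Theorem 2.6.* Take $\theta$ from Proposition 2.5. Restrict $\vartheta$ to a subspace on which the derivative of $\Psi$ at $0$ is bijective, and take $\mathcal B$ and $\kappa$ from Lemma 2.2.

Add a constant coordinate $y_0$ and an independent Brownian motion $B^0$. Let $\delta\in(0,1)$ satisfy $\tau:=\delta^{-4}\ge4M$. Replace the constant $w$-coordinates by processes $\widetilde U^a$ starting at $w_a$, with
$$d\widetilde U^1=\delta y_0\,dB^0,\qquad d\widetilde U^a=\delta^2\widetilde U^{a-1}dB^0\quad(2\le a\le L).$$
The result is a triangular system, and
$$\widetilde U^a_t=\delta^{-1}y_0H_a(\delta^2B^0_t,\delta^4t)+\sum_{l=1}^aw_l\,H_{a-l}(\delta^2B^0_t,\delta^4t).$$

Write $O(\delta)$ for a random linear form whose coefficients are $O(\delta)$ in every $L^p(\mathbb P)$. Since $H_a(\delta^2x,\delta^4t)=\delta^{2a}H_a(x,t)$, we have $\widetilde U^a_t=w_a+O(\delta)$ uniformly for $t\le4M$. The formula defining $\zeta$, applied to the new system, therefore gives a readout equal to $\zeta+O(\delta)$.

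Realize $\beta$ as $\delta^2B^0_\tau$. Since $P$ is odd, it has an expansion $P=\sum_{a=1}^LP_aH_a(\cdot,1)$. By (F1),
$$\delta\sum_{a=1}^LP_a(\widetilde U^a_\tau-w_a)=y_0P(\beta)+O(\delta)$$
is a readout. So are $y_0\Gamma$ and the $R_{j,i,n}$.

We have thus found weights $h(\vartheta)$, affine in $\vartheta$, with $Z_{h(\vartheta)}=Z_\vartheta+O(\delta)$. The law of $Z_\vartheta$ does not depend on $\delta$. By (F3), we may fix $\delta$ so that $JG_{Z_{h(\vartheta)}}$ is within $\kappa/2$ of $\Psi(\vartheta)$ on $\mathcal B$.

Finally, approximate in $L^2$ the finitely many weights defining the affine map $h(\cdot)$ by polynomials. By (F2) and (F3), this can be done so that the total error stays below $\kappa$ on $\mathcal B$. Let $\mathcal W$ be the image of $\mathcal B$ under the new affine map, and apply Lemma 2.2. ∎

## 3. Applications to Kolmogorov equations

We now remove the time dependence, restore the growth bound, and derive the lower bounds.

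### 3.1. Readouts as asset prices

*Proof of Theorem 1.1.* Take the system and $\kappa$ from Theorem 2.6. Regard $f$ as a polynomial in $s$, and choose $h\in\mathcal W$ such that $G:=G_{Z_h}$ satisfies $JG=f$. By Brownian scaling we may assume $\tau=T$.

Add one more Brownian motion, with a constant weight that reads $y_0/\sqrt{2T}$. The resulting readout $Z$ has the law of $Z_h+y_0\Gamma'$, so
$$\mathbb P[Z\le z]=G(z/y_0,\,y/y_0)\qquad\text{for }y_0>0. \tag{3.1}$$

*Step 1: an autonomous equation.* Write the weights of $Z$ as $h_l(t)=\sum_{a=0}^{\ell}h_{l,a}(T-t)^a/a!$. Take $\ell$ to be the same for all $h\in\mathcal W$ and at least the number of Brownian motions. Add coordinates $O^0,\dots,O^\ell$ with
$$dO^a=O^{a+1}dt+\sum_lh_{l,a}\cdot U\,dB^l,\qquad O^{\ell+1}:=0.$$
In the differential of $\sum_aO^a_t(T-t)^a/a!$ the drift terms cancel. Hence
$$O^0_T=\sum_{a=0}^{\ell}\frac{T^a}{a!}O^a_0+Z. \tag{3.2}$$

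*Step 2: the growth bound.* Order the coordinates as
$$(\Xi^0,\dots,\Xi^e):=(U^0,\dots,U^b,O^\ell,\dots,O^0).$$
The drift and diffusion matrices of $\Xi$ are strictly lower triangular and bounded uniformly over $\mathcal W$. For $\rho\in(0,1)$ put $\widehat\Xi^a:=\rho^{a-e}\Xi^a$. This multiplies the matrix entry $(a,a')$ by $\rho^{a-a'}$, so all coefficient matrices of $\widehat\Xi$ are $O(\rho)$.

Let $r:=e-k$. Identify $\widehat\Xi^e,\dots,\widehat\Xi^{k+1}$ with the assets $1,\dots,r$, so that the first asset is $O^0$. Give all other assets zero drift and diffusion. For the constant coordinates substitute
$$\widehat\Xi^0=\lambda(x),\qquad\widehat\Xi^a=\rho^a\chi(x_{i_a})\quad(1\le a\le k).$$
This defines affine coefficients on $\mathbb R^d$ that use at most $d$ Brownian motions.

By the Cauchy–Schwarz inequality, $|\lambda(x)|\le2\|x\|_2/|u+v|$. Thus $\|\widehat\Xi\|_2\le C'(1+\|x\|_2)$, where $C'$ depends only on $u,v,k$. It follows that (1.1) holds for a sufficiently small $\rho$ that is independent of $f$, $N$, $d$, and the indices $i_a$.

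*Step 3: the expansion.* We have $y_0=\rho^e\lambda$ and $s_a=\rho^e\chi(x_{i_a})$. By (3.1) and (3.2),
$$\mathbb P[(S^x_T)_1\le z]=G\Big(\frac{z-\Lambda_0(x)}{\rho^e\lambda},\ \frac{\chi(x_{i_1})}\lambda,\dots,\frac{\chi(x_{i_k})}\lambda,\ \frac{\Lambda(x)}\lambda\Big),$$
where $\Lambda_0$ and $\Lambda$ are fixed linear maps of $(x_1,\dots,x_r)$.

The Taylor polynomial of $G$ of degree $q$ is $f(s)$ plus a polynomial free of signal variables. Composing the latter with the linear maps above defines $g$. We have $g(0)=G(0)\in(0,1)$ and $\partial_1g(0)=\rho^{-e}\partial_zG(0)>0$.

The argument of $G$ has norm $O(\lambda^{-1})$. By (F2) and (F3), the derivatives of $G$ of order $q+1$ are bounded uniformly over $\mathcal W$. Taylor's theorem, applied to $G$ and to $\partial_zG$, gives $\mathcal R=O(\lambda^{-q-1})$ and $\partial_z\mathcal R=\lambda^{-1}O(\lambda^{-q})$. ∎

### 3.2. Parities hidden in the training data

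**Setting 3.1 (hidden parities).** Let $k,p\in\mathbb N$ and $\eta\in(0,1]$. Apply Theorem 1.1 with
$$q:=\lceil4k(p+2)/\eta\rceil,\qquad f(s):=\kappa s_1\cdots s_k,\qquad N:=\lceil d^{\eta/(2k)}\rceil,$$
where $d$ is large. Call the last $n:=\lfloor d/2\rfloor$ indices *candidates*. For every set $I$ of $k$ candidates the theorem provides an equation. Let $F_I$ be its price and $\mathbb P_I$ the law of its data, and put $\chi_I(x):=\prod_{i\in I}\chi(x_i)$. Define
$$\mathcal E:=\{x\in[u,v]^d:\sqrt N/2\le\lambda(x)\le2\sqrt N\},\qquad\alpha:=\kappa\lambda^{-k}\mathbf 1_{\mathcal E},\qquad\Delta:=3^{-k/2}D\|\alpha\|.$$

For $x\in\mathcal E$ write $g_x(z):=g(z/\lambda,x_1/\lambda,\dots,x_r/\lambda)$. Let $\nu_x$ be the measure with mass $g_x(0)$ at $D$, mass $1-g_x(D)$ at $0$, and density $g_x'(D-\cdot)$ on $(0,D)$. For $x\notin\mathcal E$ put $\nu_x:=\delta_0$.

Let $\mathbb Q$ and $\mathbb Q_I$ be the laws under which $X$ is uniform and $Y$, given $X=x$, has law
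$$\nu_x\qquad\text{and}\qquad\nu_x+\alpha(x)\chi_I(x)(\delta_D-\delta_0),$$
respectively.

These are probability measures for large $d$. Indeed, $g(0)\in(0,1)$ and $\partial_1g(0)>0$ imply that on $\mathcal E$ the density is positive and both atoms are bounded away from zero, while $\sup\alpha\to0$. Neither $\nu_x$ nor $\alpha$ depends on $I$ or on the candidate coordinates.

Let $\iota_i$ be the reflection of the cube that replaces $x_i$ by $u+v-x_i$.

**Lemma 3.2 (the data hide $I$ and the price reveals it).** *Assume Setting 3.1. There is $c>0$ such that, for all sufficiently large $d$ and all $I$:*

1. *$|\int\phi\,d\mathbb P_I-\int\phi\,d\mathbb Q_I|\le d^{-p-1}$ whenever $|\phi|\le1$;*
2. *$\Delta\ge c\,d^{-\eta/4}$;*
3. *if $\|\widehat f-F_I\|^2\le d^{-\eta}$, then $\|\widehat f-\widehat f\circ\iota_i\|$ is at least $3\Delta/2$ for $i\in I$ and at most $\Delta/2$ for every other candidate $i$.*

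*Proof of Lemma 3.2.* By Hoeffding's inequality, $\mathbb P[X\notin\mathcal E]$ is exponentially small in $N$. Hence $\|\alpha\|$ is of order $N^{-k/2}$, which gives item 2.

Given $X=x\in\mathcal E$, the label has mass $\mathbb P[(S^x_T)_1\le0]$ at $D$ and mass $1-\mathbb P[(S^x_T)_1\le D]$ at $0$. In between, it has the density of $D-(S^x_T)_1$. By Theorem 1.1, its law differs from the conditional law under $\mathbb Q_I$ by $O(N^{-(q+1)/2})=O(d^{-p-2})$ in total variation. This gives item 1.

With $F_0(x)$ denoting the mean of $\nu_x$, the same estimate gives
$$\|F_I-F_0-D\alpha\chi_I\|=O(d^{-p-2}).$$
Under the hypothesis of item 3, item 2 now yields $\|\widehat f-F_0-D\alpha\chi_I\|\le\Delta/4$ for large $d$. Reflecting a candidate coordinate $i$ preserves $F_0$ and $\alpha$. It changes the sign of $\chi_I$ if $i\in I$ and preserves $\chi_I$ otherwise. Since $\|D\alpha\chi_I\|=\Delta$, item 3 follows from the triangle inequality. ∎

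### 3.3. Lower bounds for training algorithms

*Proof of Theorem 1.2.* Use Setting 3.1 with $k:=3p+2$. For a query $\phi$,
$$\int\phi\,d\mathbb Q_I-\int\phi\,d\mathbb Q=\mathbb E\big[\chi_I(X)\,\alpha(X)\,(\phi(X,D)-\phi(X,0))\big].$$
The $\chi_I$ are orthogonal with norm at most one, and $\alpha\le1$ for large $d$. By Bessel's inequality, the squares of these differences sum over $I$ to at most $4$. Thus at most $16d^{2p}$ of the differences exceed $d^{-p}/2$ in absolute value. For every other $I$, Lemma 3.2 shows that $\int\phi\,d\mathbb Q$ is a valid answer under $\mathbb P_I$.

Let the oracle give this answer whenever it is valid, and the exact expectation otherwise. Fix the random seed of the algorithm and consider the run in which all answers are computed from $\mathbb Q$. For all but $16d^{3p}$ sets $I$, the actual run coincides with it. By item 3 of Lemma 3.2, the output of this run is accurate for at most one $I$.

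Averaging over seeds and sets, we find an $I$ for which the success probability is at most $(16d^{3p}+1)/\binom nk$. This is at most $1/d$ for large $d$. ∎

*Proof of Theorem 1.3.* Fix $k$ and $\varrho$, and use Setting 3.1 with $d:=2n$. Identify the candidates with the $n$ coordinates of the parity problem.

Given an example $(\omega,\mathsf y)$, draw the candidate coordinates $X_i$ independently from the densities $(1+\omega_i\chi)/(v-u)$ on $[u,v]$. Draw the other coordinates uniformly. Then $X$ is uniform on the cube. Given $X$, the $\omega_i$ are independent with means $\chi(X_i)$, so
$$\mathbb E[\mathsf y\mid X]=(1-2\varrho)\chi_I(X).$$
Now draw $Y$ from
$$\nu_X+\frac{\mathsf y\,\alpha(X)}{1-2\varrho}(\delta_D-\delta_0),$$
which is a probability measure for large $d$. The pair $(X,Y)$ has law $\mathbb Q_I$, and it was produced without knowledge of $I$.

Give $O(d^p)$ such pairs to the assumed algorithm. By item 1 of Lemma 3.2, it returns $\widehat f$ with $\|\widehat f-F_I\|^2\le d^{-\eta}$ with probability at least $2/3-O(1/d)$. Clipping $\widehat f$ to $[0,D]$ does not increase the error.

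For each candidate $i$, estimate $\|\widehat f-\widehat f\circ\iota_i\|^2$ within $\Delta^2/2$ by sampling. By Hoeffding's inequality and item 2, $O(\Delta^{-4}\ln d)=O(d\ln d)$ evaluations suffice for failure probability $d^{-2}$. By item 3, the candidates whose estimate exceeds $\Delta^2$ are exactly the elements of $I$.

The reduction only evaluates a fixed polynomial and samples from explicit one-dimensional laws. Approximations of $\Delta$ and of its finitely many other real constants can be built into the circuit. With polynomially many digits, each truncated sample is produced up to total variation $2^{-d}$. The values of $k$ and $\varrho$ affect only constant factors in the running time and the threshold for $n$. ∎

### 3.4. The empirical risk minimization problem

Let $T,K,D\ge1$. We use the following from [3]: Theorem 3.3 as applied in the proof of Theorem 1.1 there, Proposition 2.8, and the proof of Theorem 2.4. For $d\ge2$ and $\varepsilon\in(0,1)$ there are a class $\mathcal H_{d,\varepsilon}$ of clipped ReLU networks with $O(d\varepsilon^{-2})$ parameters and a number $m_{d,\varepsilon}=O(d\varepsilon^{-4}\ln(d/\varepsilon))$ such that, for every $(\mu,\sigma)\in\mathcal K_d$:

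- some $f^\circ\in\mathcal H_{d,\varepsilon}$ satisfies $\|f^\circ-F\|^2\le\varepsilon$;
- with probability at least $9/10$ over $m_{d,\varepsilon}$ samples, the empirical and the true quadratic risk differ by at most $\varepsilon$ on all of $\mathcal H_{d,\varepsilon}$.

**Corollary 3.3 (approximate ERM is hard).** *Let $T,K,D\ge1$, $\eta\in(0,1]$, and $\varepsilon:=d^{-\eta}/4$. Suppose that a polynomial-time algorithm, given $m_{d,\varepsilon}$ samples from any equation in $\mathcal K_d$, returns with probability at least $9/10$ a network in $\mathcal H_{d,\varepsilon}$ whose empirical risk is within $\varepsilon$ of the minimum. Then the conclusion of Theorem 1.3 holds.*

*Proof of Corollary 3.3.* With probability at least $4/5$, the risk of the returned network $\widehat f$ exceeds that of $f^\circ$ by at most $3\varepsilon$. The risk of a function is its squared distance to $F$ plus a constant. Hence $\|\widehat f-F\|^2\le4\varepsilon=d^{-\eta}$, and Theorem 1.3 applies. ∎

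## Appendix A. Proofs

### A.1. A flat density

*Proof of Lemma 2.3.* Consider the Gauss–Hermite rule with $2q+2$ nodes for the standard normal law. Write its nodes as $\pm t_j$, with $0<t_0<\dots<t_q$, and its weights as $\omega_j/2>0$. The rule is exact up to degree $4q+3$, so
$$\sum_j\omega_j\cosh(t_jz)=e^{z^2/2}+O(z^{4q+4}).$$
For $\pi\in\mathbb R^{q+1}$ put
$$\psi_\pi(z):=\sum_j\pi_j\frac{\Phi'(z-t_j)+\Phi'(z+t_j)}2=\Phi'(z)\sum_j\pi_je^{-t_j^2/2}\cosh(t_jz).$$

The linear map $\pi\mapsto(\psi_\pi^{(2l)}(0))_{l=0}^q$ is bijective, because the Vandermonde matrix $(t_j^{2l})$ is invertible. Hence $\Theta(\pi):=(\psi_\pi^{(2l)}(0))_{l=1}^q$ has a one-dimensional kernel. This kernel contains the strictly positive probability vector $\pi^*$ proportional to $(\omega_je^{t_j^2/2})_j$. The restriction of $\Theta$ to the hyperplane $\sum_j\pi_j=1$ is therefore an affine bijection onto $\mathbb R^q$ that vanishes at $\pi^*$.

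For a probability vector $\pi$, let $A_\pi$ be an odd nondecreasing step function such that $A_\pi(\beta)$ takes each of the values $\pm t_j$ with probability $\pi_j/2$. The map $\pi\mapsto A_\pi$ is continuous into $L^2$ of the normal law. Let $P_{\pi,n}$ be the orthogonal projection of $A_\pi$ onto the polynomials of degree at most $n$. It is odd and continuous in $\pi$. By compactness, it converges to $A_\pi$ in $L^2$ uniformly in $\pi$.

For $A\in L^2$, the density of $A(\beta)+\gamma$ is $\mathbb E[\Phi'(z-A(\beta))]$. Each of its derivatives at $0$ is a Lipschitz function of $A$, and for $A=A_\pi$ the density is $\psi_\pi$. Apply Lemma 2.2 around $\pi^*$. For large $n$ it gives $\pi$ such that the density $\psi$ belonging to $P:=P_{\pi,n}$ satisfies $\psi^{(2l)}(0)=0$ for $1\le l\le q$.

The function $\psi$ is even, real analytic, and not constant. Thus $\psi-\psi(0)$ vanishes at $0$ to a finite order $Q\ge2q+2$. ∎

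### A.2. A moment identity at the imaginary parameter

We write $\mathrm i$ for the imaginary unit.

**Lemma A.1 (moment identity).** *Assume Setting 2.4 with $\theta=\mathrm i$. For $1\le j\le M$, $\rho\in\mathbb R$, and integers $0\le e\le a$,*
$$\mathbb E\big[(W^{c_j}_{4j-2})^a\,\zeta^e\,\exp(\mathrm i\rho\Gamma)\big]=\frac{a!}{(a-e)!}\,(\mathbf v_j\cdot y)^e\,(\mathrm i\rho m_j)^{a-e}\,\mathbb E[\exp(\mathrm i\rho\Gamma)].$$
*For $e>a$ the left-hand side is zero.*

*Proof of Lemma A.1.* Fix $y$, and use complex bilinear quadratic covariations. At $\theta=\mathrm i$,
$$[W^c,W^c]=[V^c,V^c]=0,\qquad[W^c,V^c]_t=[W^c,B^c]_t=t,$$
and all covariations between different values of $c$ vanish.

By (2.1), $\mathbf v_j\cdot U_t=\Lambda_j(W_t)$ for a polynomial $\Lambda_j(\omega)$ on $\mathbb C^q$ with $\Lambda_j(0)=\mathbf v_j\cdot y$. This polynomial does not involve $\omega_{c_j}$, because $\mathbf v_j$ vanishes on group $c_j$.

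Let $\zeta_t$ and $\Gamma_t$ be the stochastic integrals defining $\zeta$ and $\Gamma$, stopped at time $t$. They move on disjoint time intervals, and $[\zeta,\zeta]=0$. Let
$$\mathcal M_t:=\exp\big(\mathrm i\rho\Gamma_t+\rho^2[\Gamma,\Gamma]_t/2\big),$$
which is a bounded martingale.

For a complex polynomial $\Pi(\omega,\mathsf z)$, Itô's formula shows that $\Pi(W_t,\zeta_t)\mathcal M_t$ has drift $(\mathcal L_t\Pi)(W_t,\zeta_t)\mathcal M_t$. On the four successive unit intervals of $[4j-4,4j]$, the operator $\mathcal L_t$ equals $\mathcal A_j$, $\mathcal D_j$, $-\mathcal D_j$, $-\mathcal A_j$, where
$$\mathcal A_j:=\Lambda_j(\omega)\,\partial_{\omega_{c_j}}\partial_{\mathsf z},\qquad\mathcal D_j:=\mathrm i\rho m_j\,\partial_{\omega_{c_j}}.$$
All moments are finite, so the local martingale parts are martingales.

Every polynomial is annihilated by a power of $\mathcal A_j$ and by a power of $\mathcal D_j$, so the exponentials of these operators are finite sums. Put $E_t(\Pi):=\mathbb E[\Pi(W_t,\zeta_t)\mathcal M_t]$. On a unit interval $[t,t+1]$ with operator $\mathcal L$ we get $E_{t+1}(\Pi)=E_t(\exp(\mathcal L)\Pi)$. The four exponentials of a complete block cancel. Hence $E_{4j-4}(\Pi)=\Pi(0,0)$ and
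$$E_{4j-2}(\Pi)=\big(\exp(\mathcal A_j)\exp(\mathcal D_j)\Pi\big)(0,0).$$

Take $\Pi=\omega_{c_j}^a\mathsf z^e$. Then $\exp(\mathcal D_j)\Pi=(\omega_{c_j}+\mathrm i\rho m_j)^a\mathsf z^e$. At $\mathsf z=0$, the only term of $\exp(\mathcal A_j)$ that contributes is
$$\mathcal A_j^e/e!=\Lambda_j^e\,\partial^e_{\omega_{c_j}}\partial^e_{\mathsf z}/e!.$$
Therefore $E_{4j-2}(\Pi)=\frac{a!}{(a-e)!}(\mathbf v_j\cdot y)^e(\mathrm i\rho m_j)^{a-e}$ if $e\le a$, and $E_{4j-2}(\Pi)=0$ otherwise.

Finally, $\mathcal L_t\mathsf z^e=0$, so $\zeta_t^e\mathcal M_t$ is a martingale. In $E_{4j-2}(\Pi)$ we may thus replace it by its terminal value $\zeta^e\exp(\mathrm i\rho\Gamma)/\mathbb E[\exp(\mathrm i\rho\Gamma)]$. ∎

### A.3. Full control

*Proof of Proposition 2.5.*

*Step 1: $\Psi(0)=0$ for every real $\theta$.* By (2.1), $U_t$ depends on the Brownian motions only through their values at time $t$. The coefficients of $\zeta$ are therefore measurable with respect to the Brownian values at times outside $\bigcup_j(4j-3,4j-1)$. The $j$th summand of $\Gamma$ is
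$$m_j\big(2B^{c_j}_{4j-2}-B^{c_j}_{4j-3}-B^{c_j}_{4j-1}\big),$$
which is uncorrelated with all of those values. By joint Gaussianity, $\zeta$ is independent of $\Gamma$. It is then also independent of $P(\beta)+\Gamma+\Gamma'$, whose density is $\psi$.

By Lemma 2.3, the distribution function of this sum is $\frac12+\psi(0)z+O(z^{Q+1})$. The Taylor polynomial of degree $q$ of $G_{Z_0}$ is consequently
$$\tfrac12+\psi(0)\,\mathbb E[z-\zeta]=\tfrac12+\psi(0)z.$$
It contains no signal variable, so $\Psi(0)=0$.

*Step 2: the derivative is polynomial in $\theta$.* Let $\psi_0$ be the density of $P(\beta)+\Gamma'$, so that $\psi(z)=\mathbb E[\psi_0(z-\Gamma)]$. In the expansion of $G_{Z_\vartheta}$ in $y$, the homogeneous part of degree $e+1$ is
$$\frac{(-1)^{e+1}}{(e+1)!}\,\mathbb E\Big[\Big(\zeta+\sum\vartheta_{j,i,n}R_{j,i,n}\Big)^{e+1}\psi_0^{(e)}(z-\Gamma)\Big].$$
The part of degree zero does not depend on $\vartheta$, and $J$ removes all terms with $e\ge q$. The partial derivative of $\Psi$ at $0$ with respect to $\vartheta_{j,i,n}$ is thus
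$$C_{j,i,n}(\theta):=-J\sum_{e=0}^Q\frac{(-1)^e}{e!}\,\mathbb E\big[R_{j,i,n}\,\zeta^e\,\psi_0^{(e)}(z-\Gamma)\big].$$

The variable $\Gamma$ does not depend on $\theta$. Both $\zeta$ and $R_{j,i,n}$ are polynomials in $\theta$ whose coefficients have all moments. So this formula defines a polynomial in $\theta\in\mathbb C$ with values in the complexification of $\mathcal J$.

It suffices to show that the $C_{j,i,n}(\mathrm i)$ span this complexification. In that case some minor of size $\dim\mathcal J$ is a nonzero polynomial in $\theta$, and it is nonzero at some real $\theta$.

*Step 3: the derivative at $\theta=\mathrm i$.* Here (2.1) gives
$$R_{j,i,n}=\sum_{a=1}^ny_{i,c_j,n-a}\,(W^{c_j}_{4j-2})^a/a!.$$
The Fourier transform of $\psi_0$ has Gaussian decay. Fourier inversion and Lemma A.1 yield, for $e\le a$,
$$\mathbb E\big[(W^{c_j}_{4j-2})^a\zeta^e\psi_0^{(e)}(z-\Gamma)\big]=\frac{a!}{(a-e)!}\,(\mathbf v_j\cdot y)^e(-m_j)^{a-e}\,\psi^{(a)}(z),$$
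and the expectation vanishes for $e>a$. By the binomial theorem,
$$C_{j,i,n}(\mathrm i)=-J\sum_{a=1}^n\frac{(-1)^a}{a!}\,y_{i,c_j,n-a}\,(m_j+\mathbf v_j\cdot y)^a\,\psi^{(a)}(z).$$
For $1\le a\le Q$, the function $\psi^{(a)}$ vanishes at $0$ to the exact order $Q-a$. Hence, for a constant $\gamma_n\ne0$,
$$C_{j,i,n}(\mathrm i)=\gamma_nJ\big[s_i(m_j+\mathbf v_j\cdot y)^nz^{Q-n}\big]+\big(\text{an element of $\mathcal J$ divisible by }z^{Q-n+1}\big). \tag{A.1}$$

*Step 4: spanning.* Fix $c$ and $n\le Q$. The powers $(m_j+\mathbf v_j\cdot y)^n$ with $c_j=c$ span all polynomials of degree at most $n$ in the variables outside group $c$. Indeed, suppose a linear functional on that space annihilates these powers. Applied to $(m+\mathbf v\cdot y)^n$, it gives a polynomial in $(m,\mathbf v)$ of degree at most $Q$ that vanishes on a product grid with $Q+1$ points in each direction. This polynomial is zero, and so the functional vanishes on every monomial.

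Now let $s_iy^\alpha z^l$ be a monomial of $\mathcal J$, so that $|\alpha|+l\le q-1$. There are $q$ groups, so $y^\alpha$ contains no variable of some group $c$. Put $n:=Q-l$, which satisfies $|\alpha|<n\le Q$. By (A.1), a linear combination of the $C_{j,i,n}(\mathrm i)$ with $c_j=c$ equals $s_iy^\alpha z^l$ plus an element of $\mathcal J$ divisible by $z^{l+1}$.

No nonzero element of $\mathcal J$ is divisible by $z^q$. Downward induction on $l$ therefore shows that every monomial of $\mathcal J$ lies in the span. ∎

## References

[1] C. Beck, S. Becker, P. Grohs, N. Jaafari, and A. Jentzen, *Solving the Kolmogorov PDE by means of deep learning*, J. Sci. Comput., 88 (2021); arXiv:1806.00421.

[2] J. Berner, M. Dablander, and P. Grohs, *Numerically solving parametric families of high-dimensional Kolmogorov partial differential equations via deep learning*, NeurIPS, 2020; arXiv:2011.04602.

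[3] J. Berner, P. Grohs, and A. Jentzen, *Analysis of the generalization error: Empirical risk minimization over deep artificial neural networks overcomes the curse of dimensionality in the numerical approximation of Black–Scholes partial differential equations*, SIAM J. Math. Data Sci., 2 (2020); arXiv:1809.03062.

[4] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, *Weakly learning DNF and characterizing statistical query learning using Fourier analysis*, STOC, 1994.

[5] I. Cîmpean, T. Do, L. Gonon, A. Jentzen, and I. Popescu, *Error analysis for the deep Kolmogorov method*, arXiv:2508.17167.

[6] C. Cuchiero, S. Svaluto-Ferro, and J. Teichmann, *Signature SDEs from an affine and polynomial perspective*, arXiv:2302.01362.

[7] A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna, *Computational-statistical gaps in Gaussian single-index models*, COLT, 2024.

[8] I. Diakonikolas, D. M. Kane, V. Kontonis, and N. Zarifis, *Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks*, COLT, 2020.

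[9] I. Diakonikolas, D. M. Kane, and A. Stewart, *Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures*, FOCS, 2017.

[10] V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami, *On agnostic learning of parities, monomials, and halfspaces*, SIAM J. Comput., 39 (2009).

[11] R. K. Getoor and M. J. Sharpe, *Conformal martingales*, Invent. Math., 16 (1972).

[12] S. Goel, A. Gollakota, Z. Jin, S. Karmalkar, and A. Klivans, *Superpolynomial lower bounds for learning one-layer neural networks using gradient descent*, ICML, 2020.

[13] L. Gonon, *Random feature neural networks learn Black–Scholes type PDEs without curse of dimensionality*, J. Mach. Learn. Res., 24 (2023); arXiv:2106.08900.

[14] P. Grohs, F. Hornung, A. Jentzen, and P. von Wurstemberger, *A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black–Scholes partial differential equations*, Mem. Amer. Math. Soc., 284 (2023).

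[15] M. Kearns, *Efficient noise-tolerant learning from statistical queries*, J. ACM, 45 (1998).

[16] G. Valiant, *Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem*, J. ACM, 62 (2015).

[17] J. Xiao and X. Wang, *Error analysis for empirical risk minimization over clipped ReLU networks in solving linear Kolmogorov partial differential equations*, arXiv:2310.12582.
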